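# Distributed $H_\infty$ Estimation under Biasing Attacks on Strongly Connected Networks: Sharp Diameter Bounds and the Advantage of Nonlinear Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best $H_\infty$ level of a strongly connected observer network with noisy one-way links, when an attacker can bias every component of every estimate. The nodes act on their innovations and transmit only fixed linear functions of their estimates. They are deterministic, have synchronized clocks and trusted auxiliary memory, and are not limited in gain or bandwidth. For a time-invariant plant, let $\gamma_c$ be the optimal level of a central processor that sees all innovations. We prove that the network can approach the level $\gamma_c+12\mu\sqrt D$, where $D$ is the diameter of the graph and $\mu$ is the noise level of the worst link. Linear time-varying observers can approach $\gamma_c+4\mu D$. Both orders in $D$ are sharp in the worst case, already for a scalar plant and graphs of bounded degree. Consequently, nonlinear distributed observers can outperform all linear ones by an unbounded factor in the $H_\infty$ sense. For finite-dimensional linear time-invariant observers, no bound in terms of $\gamma_c$, $\mu$ and $D$ exists.

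## I. Introduction

An intruder who takes over a node of an observer network can add a bias to its dynamics, and the links then carry the resulting error to other nodes. This attack was studied by Deghat et al. [2]. Ugrinovskii [1] proposed to cancel it by feedback from the innovations, without limiting the number of attacked nodes. His design uses the decentralized Riccati method of [3] and certifies an $H_\infty$ level, which he then optimizes over a list of candidate graphs.

Such a certificate does not show how much accuracy a given network can deliver. The conditions in [1]–[6] are sufficient for a prescribed performance. The detectability conditions in [7], [8] concern convergence and say nothing about the attainable level. One-way links are a particular difficulty. A node may see that its neighbor is biased and have no direct way to tell it. For static estimation from relative measurements, asymmetric communication is known to make the standard iterative algorithm suboptimal [9].

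In this paper we compare an arbitrary strongly connected network with a central processor, under the strongest attack on the estimates considered in [1]. We show that the loss is at most an additive term that depends only on the link noise and the diameter. We also find the exact worst-case order of this term. It is $\sqrt D$ for general observers and $D$ for linear observers.

The difference between the two orders is of independent interest. Nonlinear controllers do not improve the centralized $H_\infty$ optimum [10]. Under the worst-case quadratic criterion, linear rules are also optimal for Witsenhausen's problem [11] and for the team problems of [12]. Nonlinear rules are known to help under stochastic criteria [13]–[15], by an unbounded factor in [14], and under the peak-to-peak criterion [16]. We know of no earlier example in which they improve the $L_2$-induced norm of a linear estimation problem by an unbounded factor.

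Several ingredients are classical. Signaling through control actions goes back to [13], [17], and the benefit of time-varying decentralized feedback to [18]. That regenerative repeaters stop noise from accumulating was explained in [19]; see [15] for a control problem on a Gaussian cascade. Logarithmic quantization was used for stabilization in [20]. Our lower bound splices trajectories in a way related to the indistinguishability arguments of [21]. The new elements are a feedback architecture whose signaling cost is independent of the size and conditioning of the network, and an energy count that gives matching lower bounds.

The contributions are as follows.

(a) We bound the optimal level of every strongly connected network, for arbitrary link matrices and an arbitrary performance weight (Theorem 1). The upper bounds hold for time-varying plants. For time-invariant plants they determine the optimum up to the additive term.

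(b) We show that both orders are sharp, and hence that linear observers of any order, even time-varying ones, can be worse than nonlinear observers by a factor of order $\sqrt D$ (Theorem 2).

(c) We show that finite-dimensional linear time-invariant observers can lose a factor of order $\sqrt N$ on networks with $N$ nodes and diameter four (Theorem 3).

(d) We give networks on which the level certified in [1] is at least of order $\sqrt N$, whereas the optimum is $O(\sqrt{\log N})$.

These results describe limits of performance. The observers used to prove them have high gains and large bandwidth.

Section II states the problem. Section III constructs the observers, and Section IV proves the lower bounds. Section V contains the comparison with [1], and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean norm and $'$ denotes transposition. For a signal $z$ and a matrix $P\ge0$, we write $\|z\|^2=\int_0^T|z|^2dt$ and $\|z\|_P^2=\int_0^Tz'Pz\,dt$, where the horizon $T$ is clear from the context. A symbol without a node index denotes the vector stacked over all nodes.

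## II. Biasing attacks on observer networks and the optimal estimation problem

### A. The network and the attack

A plant with state $x\in\mathbf R^n$ is observed by $N\ge2$ nodes. Node $i$ has a measurement $y_i$ and receives a signal $c_{ij}$ over each link $j\to i$:

$$
\dot x=A(t)x+B(t)w,\qquad y_i=C_ix+v_i,\qquad c_{ij}=W_{ij}\hat x_j+v_{ij}. \tag{1}
$$

The matrices $A(t)$, $B(t)$ are bounded and measurable. The matrices $C_i$ and $W_{ij}\neq0$ are constant, and $C_i=0$ is allowed. Constant noise coefficients of full row rank reduce to (1) by rescaling the signals. The directed graph is strongly connected and has no self-loops. Its diameter $D$ is the largest length of a shortest directed path.

The estimate at node $i$ obeys

$$
\dot{\hat x}_i=A(t)\hat x_i+u_i+f_i,\qquad f_i=b_i+\varphi_i . \tag{2}
$$

Here $u_i$ is the correction chosen by the node and $f_i$ is the attack. The bias $b_i$ is absolutely continuous with $\dot b_i\in L_2$, and the masking signal $\varphi_i$ is in $L_2$. This is the case $F_i=I$ of [1]. Every attack admissible there has such a decomposition, by [1, Lemma 1] with a first-order filter.

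Let $e_i=x-\hat x_i$. The innovation $\zeta_i$ of node $i$ consists of the signals

$$
y_i-C_i\hat x_i=C_ie_i+v_i,\qquad c_{ij}-W_{ij}\hat x_i=W_{ij}(e_i-e_j)+v_{ij}\quad(j\to i).
$$

With $\mathbf A=I_N\otimes A$ and $\mathbf B=[B'\ \cdots\ B']'$, we obtain

$$
\dot e=\mathbf Ae+\mathbf Bw-f-u,\qquad \zeta=\mathbf Ce+v, \tag{3}
$$

where

$$
|\mathbf Cg|^2=\sum_i|C_ig_i|^2+\sum_{j\to i}|W_{ij}(g_i-g_j)|^2 .
$$

We put $d=(w,\dot b,\varphi)$ and $\iota=(|e(0)|^2+|b(0)|^2)^{1/2}$.

### B. The optimal estimation problem

**Definition 1.** A *protocol* is a collection of causal maps $u_i=\mathcal K_i(\zeta_i)$ on locally square integrable signals, with two properties.

(i) For each $T$ there is a constant $c_T$ such that $\int_0^t|u_i|^2\le c_T\int_0^t|\zeta_i|^2$ for all inputs and all $t\le T$.

(ii) The closed-loop equations have a solution for all initial data and disturbances. So does the equation of each single node when the errors of its neighbors are prescribed.

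A protocol is *linear* if all $\mathcal K_i$ are linear. It is *LTI* if they are given by proper rational transfer matrices.

Property (ii) is automatic for maps that are Lipschitz on finite horizons, and for sampled-data maps that use only earlier sampling periods. A protocol may be designed with full knowledge of the network. Consensus observers with bounded gains, with or without local attack compensators, are linear protocols.

**Definition 2.** A protocol *achieves the level* $\gamma$ if there is a constant $\beta$ such that, for every $T$ and every solution on $[0,T]$,

$$
\|e\|_P^2\le\gamma^2\big(\|v\|^2+\|d\|^2\big)+\beta\iota^2 . \tag{4}
$$

Here $P\ge0$ is a given $nN\times nN$ matrix. The infima of the levels achieved by all protocols, by linear protocols and by LTI protocols are denoted $\gamma_*\le\gamma_{\rm lin}\le\gamma_{\rm lti}$.

**Remark 1.** As with the detectors in [1], the maps $\mathcal K_i$ are driven by innovations and do not read the attacked integrator directly. Our model differs from [1] in two respects. The memory of $\mathcal K_i$ is not attacked. Also, there is no second channel between the detectors. A signal that does not enter the cost could be amplified until its noise became immaterial. Here a node can say something only by perturbing its estimate, and (4) charges it for doing so.

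We assume $\ker\mathbf C=\{0\}$ and define

$$
\gamma_c=\max_{g\ne0}\frac{(g'Pg)^{1/2}}{|\mathbf Cg|},\qquad
\mu=\max_{j\to i}\ \min_{|W_{ij}\theta|=1}(\theta'P_{jj}\theta)^{1/2}, \tag{5}
$$

where $P_{jj}$ is the $j$th diagonal block of $P$. For $P=I$, the number $1/\mu$ is the smallest of the spectral norms of the matrices $W_{ij}$.

**Lemma 1.** If $A$ is constant, then $\gamma_*\ge\gamma_c$. The same bound holds if every node may use all innovations.

*Proof:* Fix $g\in\mathbf R^{nN}$. Take $e(0)=g$, $b\equiv\mathbf Ag$, $v\equiv-\mathbf Cg$, $w=0$ and $\varphi=0$. By property (i), zero innovations give $u=0$. Hence $e\equiv g$, $\zeta\equiv0$ is a solution. Then (4) gives $Tg'Pg\le\gamma^2T|\mathbf Cg|^2+\beta\iota^2$. Let $T\to\infty$. $\square$

The same solution shows that, for constant $A$, the assumption $\ker\mathbf C=\{0\}$ is necessary for the errors to converge under every attack.

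## III. Design of a nearly centralized resilient observer

### A. The attack compensating loop

Write the polar decomposition $\mathbf C=OR$, where $R=(\mathbf C'\mathbf C)^{1/2}>0$ and $O'O=I$. Consider the system

$$
\dot z=\mathbf Az+\mathbf Bw-f+\hat b-km,\qquad \dot{\hat b}=-km,\qquad m=Rz+r, \tag{6}
$$

with $z(0)=e(0)$, $\hat b(0)=0$, a scalar gain $k$ and an input $r$. Once node $i$ knows $m_i$, it can apply its part of this feedback locally.

**Lemma 2.** For each $\varepsilon\in(0,1)$ there are constants $k$ and $c$ such that, on every horizon,

$$
\|Rz\|\le(1+\varepsilon)\|r\|+\varepsilon\|d\|+c\iota, \tag{7}
$$

$$
\|\dot z\|+\|\hat b-b\|\le c\,(\|r\|+\|d\|+\iota). \tag{8}
$$

*Proof:* Put $\delta=\hat b-b$ and $\chi=\mathbf Az+\mathbf Bw-\varphi$. Then $\dot z=\delta-km+\chi$ and $\dot\delta=-km-\dot b$. Regard $\chi$ as an input and use an orthonormal eigenbasis of $R$. For an eigenvalue $\lambda$, with $\kappa=k\lambda$, the zero-state response is

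$$
\lambda z=\frac{\kappa}{s^2+\kappa s+\kappa}\Big(-(s+1)r+\frac{s\chi-\dot b}{k}\Big).
$$

The denominator is Hurwitz. Its squared modulus at frequency $\omega$ is

$$
\kappa^2+(\kappa^2-2\kappa)\omega^2+\omega^4\ge(\kappa^2-2\kappa)(1+\omega^2).
$$

For $k\lambda_{\min}(R)>2$, Parseval's identity and causality therefore give

$$
\|Rz\|\le\Big(1-\frac{2}{k\lambda_{\min}(R)}\Big)^{-1/2}\Big(\|r\|+\frac{\|\chi\|+\|\dot b\|}{k}\Big)+c_k\iota .
$$

We have $\|\chi\|\le c_0(\|Rz\|+\|d\|)$ with $c_0$ independent of $k$. Taking $k$ large proves (7). For this $k$, the system for $(z,\delta)$ is stable and time-invariant, with inputs $r$, $\chi$, $\dot b$. Together with (7), this gives (8). $\square$

A central processor can use $m=O'\zeta$ and $u=km-\hat b$. Then $z=e$ and $r=O'v$. Since $\|z\|_P\le\gamma_c\|Rz\|$, it achieves every level above $\gamma_c$. By Lemma 1, $\gamma_c$ is thus the centralized optimum when $A$ is constant.

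The network will compute $O'\zeta$ by passing messages. We use $O'$ rather than the least-squares inverse of $\mathbf C$ because it has norm one. Every message is then no larger than the innovations, up to transmission errors, and these errors enter (6) in the same way as measurement noise.

### B. Relaying a vector along a route

Consider a route of $\ell\le D$ hops. The first node encodes a message $a$ as a vector $p_0$. At hop $l$, the next node receives $p_{l-1}+\eta_l$, where $\eta_l$ is noise, and computes $p_l$ from it. The last node decodes $p_\ell$ as $\hat a$. Write $\eta_{\le l}=(\eta_1,\dots,\eta_l)$.

**Lemma 3.** Fix $\varepsilon\in(0,1)$ and the dimension of $a$. There is a linear scheme with $\Lambda=\sqrt D$, and a nonlinear scheme with $\Lambda=3$, such that the vectors $p_l$ have a fixed finite dimension and

$$
|p_l|\le|a|+\Lambda|\eta_{\le l}|,\qquad |\hat a|=|p_\ell|,\qquad |\hat a-a|\le\varepsilon|a|+\Lambda|\eta_{\le\ell}| . \tag{9}
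$$

Each map in either scheme at most doubles the norm of its argument.

*Proof:* In the linear scheme, take $p_0=a$, $p_l=p_{l-1}+\eta_l$ and $\hat a=p_\ell$. Then (9) follows from the Cauchy–Schwarz inequality.

For the nonlinear scheme, choose distinct points $q_1,\dots,q_K$ in the shell $\{q:1\le|q|<18\}$ so that every point of the shell is within $\varepsilon/2$ of one of them. Let

$$
\mathcal Q=\{0\}\cup\{18^sq_\nu:\ s\in\mathbf Z,\ 1\le\nu\le K\}.
$$

For every $a$, the point $(1-\varepsilon/2)a$ is within $\varepsilon|a|/2$ of some $q\in\mathcal Q$. This $q$ satisfies $|q|\le|a|$ and $|q-a|\le\varepsilon|a|$.

The codeword of $18^sq_\nu$ is $18^s|q_\nu|$ times the $\nu$th coordinate vector of $\mathbf R^K$. The codeword of $0$ is $0$. This encoding is injective and preserves norms. Two distinct codewords $p,\tilde p$ are either orthogonal, or parallel with norms that differ by a factor of at least $18$. In both cases

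$$
|p-\tilde p|^2\ge\tfrac89\big(|p|^2+|\tilde p|^2\big). \tag{10}
$$

Let $p_0$ be the codeword of $q$. Let $p_l$ be a codeword nearest to $p_{l-1}+\eta_l$, with a fixed rule for ties. One exists because the set of codewords is closed. Let $\hat a$ be the point of $\mathcal Q$ encoded by $p_\ell$.

Since $p_{l-1}$ is a codeword, $|p_l-p_{l-1}|\le2|\eta_l|$. By (10), at every hop where the codeword changes,

$$
|p_{l-1}|^2+|p_l|^2\le\tfrac92|\eta_l|^2 .
$$

Suppose $p_l\ne p_0$. Apply this inequality at the first and the last change among the first $l$ hops, and only once if they coincide. We obtain $|p_0|^2+|p_l|^2\le\frac92|\eta_{\le l}|^2$. Thus

$$
\text{either}\quad p_l=p_0\quad\text{or}\quad|p_0|+|p_l|\le3|\eta_{\le l}| .
$$

Both alternatives give the bound on $|p_l|$. For $l=\ell$, they give $|\hat a-q|\le3|\eta_{\le\ell}|$, which completes (9). The last assertion holds because $0$ is a codeword. $\square$

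### C. The design procedure

The parameters are a signaling amplitude $\alpha>0$, a tolerance $\varepsilon$ and a frame length $h$. Take $k$ from Lemma 2 and either scheme from Lemma 3. Divide time into frames of length $h$. Let $\Pi$ be the orthogonal projection that replaces a signal by its average on each frame. We identify sequences indexed by frames with piecewise constant signals.

*Step 1. Routes and waveforms.* Choose a root node. For each node $i$, fix an upward route from $i$ to the root and a downward route from the root to $i$, each of at most $D$ hops. The routes of the root itself have no hops.

The functions $\psi_\nu(t)=\sqrt2\sin(2\pi\nu t/h)$, $\nu=1,2,\dots$, vanish at the ends of each frame. On each frame they have zero mean and are orthonormal in the mean square. Give every hop of every route a private set of frequencies $\nu$, one for each coordinate of the vector it carries.

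*Step 2. Transmission over one link.* For each link $j\to i$, choose $\theta_{ij}$ with $|W_{ij}\theta_{ij}|=1$ and $\theta_{ij}'P_{jj}\theta_{ij}\le\mu^2$. Node $j$ will add a known signal $\xi_j$ to its error. To send $p$ during a frame, it includes in $\xi_j$ the term

$$
-\theta_{ij}\sum_\nu p_\nu\psi_\nu(t),
$$

with the frequencies assigned to that hop. For each of these frequencies, node $i$ computes the frame average of $\psi_\nu\,(W_{ij}\theta_{ij})'(c_{ij}-W_{ij}\hat x_i)$.

*Step 3. The complete observer.* At the end of each frame, node $i$ sends $a_i=\alpha\Pi\zeta_i$ along its upward route, one hop per frame. After $D$ frames the root has all the decoded vectors $\hat a_i$. It sends the $i$th block of $O'\hat a$ along the downward route to node $i$. After $D$ more frames, node $i$ divides the decoded vector by $\alpha$ and uses the result as $m_i$ for one frame.

Early arrivals are stored. The total delay is $\tau=(2D+1)h$, and $m=0$ on $[0,\tau)$. A hop is silent until its first message is due. The correction is

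$$
u_i=km_i-\hat b_i-\dot\xi_i+A(t)\xi_i,\qquad\dot{\hat b}_i=-km_i,\qquad\hat b_i(0)=0 . \tag{11}
$$

Within a frame, $u_i$ depends only on $\zeta_i$ in earlier frames, and it satisfies a linear bound by Lemma 3. So (11) is a protocol, and it has finite memory. It is linear if the linear relaying scheme is used.

### D. Performance of the observer

**Theorem 1.** Suppose the graph is strongly connected and $\ker\mathbf C=\{0\}$. Then

$$
\gamma_*\le\gamma_c+12\mu\sqrt D,\qquad\gamma_{\rm lin}\le\gamma_c+4\mu D. \tag{12}
$$

Every level above either bound is achieved by a protocol (11) of the corresponding kind. Whenever $v,d\in L_2[0,\infty)$, this protocol gives $e(t)\to0$ and $\hat b_i-f_i\in L_2[0,\infty)$, and $\hat b_i(t)\to0$ at every node that is not attacked. If $A$ is constant, then also $\gamma_c\le\gamma_*$.

*Proof:* It suffices to consider horizons $T$ that are multiples of $h$. Indeed, a solution on any other horizon can be continued with $v=0$ and $d=0$. Put

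$$
z=e-\xi,\qquad r=m-Rz,\qquad\bar\zeta=\Pi\zeta,\qquad\tilde v=(I-\Pi)(\mathbf Cz+v).
$$

By (3) and (11), $z$ satisfies (6). Since $\Pi\xi=0$,

$$
\bar\zeta=O\,\Pi Rz+\Pi v. \tag{13}
$$

*Transmission errors.* Because frequencies are private, the receiver in Step 2 obtains $p+\eta$. The coordinates of $\eta$ are the coefficients of the corresponding link component of $\tilde v$ along the orthonormal functions $\psi_\nu W_{ij}\theta_{ij}$. Let $\eta^\uparrow$ and $\eta^\downarrow$ collect these noises over all upward and all downward hops. Bessel's inequality gives $\|\eta^\uparrow\|^2+\|\eta^\downarrow\|^2\le\|\tilde v\|^2$, so that

$$
\|\eta^\uparrow\|+\|\eta^\downarrow\|\le\sqrt2\,\|\tilde v\| .
$$

Stack (9) over routes and frames, using the triangle inequality. The vectors decoded at the root have norm at most $\alpha\|\bar\zeta\|+\Lambda\|\eta^\uparrow\|$. They differ from those sent by at most $\varepsilon\alpha\|\bar\zeta\|+\Lambda\|\eta^\uparrow\|$. Multiplication by $O'$ increases neither quantity. Applying (9) to the downward routes gives

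$$
\|m-SO'\bar\zeta\|\le2\varepsilon\|\bar\zeta\|+(1+\varepsilon)\frac{\sqrt2\Lambda}{\alpha}\|\tilde v\|, \tag{14}
$$

where $S$ is the delay by $\tau$, with zero output on $[0,\tau)$.

*Cost of signaling.* Transmission has at most $2D$ stages, indexed by the direction and the hop number. By (9), the vectors sent at any one stage, stacked over routes and frames, have norm at most $\alpha\|\bar\zeta\|+\sqrt2\Lambda\|\tilde v\|$. This includes messages still in transit at time $T$, since (9) involves only the hops already traversed. Different frequencies are orthogonal, so

$$
\|\xi\|_P\le\mu\sqrt{2D}\,\big(\alpha\|\bar\zeta\|+\sqrt2\Lambda\|\tilde v\|\big). \tag{15}
$$

The same bound holds for $\|\xi\|$ with $\max|\theta_{ij}|$ in place of $\mu$.

*Closing the loop.* Let $\Theta=\|r\|+\|v\|+\|d\|$. We write $X\lesssim Y$ to mean

$$
X\le Y+c_0\varepsilon\Theta+c_1\iota .
$$

Here $c_0$ depends only on $\mathbf C$, $P$, $\mu$, $D$ and $\alpha$, while $c_1$ may depend on the whole design. Neither depends on $T$ or on the signals.

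Poincaré's inequality on each frame, and integration of $\dot z$ over the delay interval, give

$$
\|(I-\Pi)z\|\le h\|\dot z\|,\qquad\|(S\Pi-I)z\|\le(\tau+h)\|\dot z\|+\sqrt\tau\,|z(0)| .
$$

The constant $c$ in (8) does not depend on $h$. Choose $h$ so that $(\tau+h)c\le\varepsilon$. Then both left-hand sides are $\lesssim0$. Using (7) and (13), we get

$$
\|Rz\|\lesssim\|r\|,\qquad\|\bar\zeta\|\lesssim\|r\|+\|\Pi v\|,\qquad\|\tilde v\|\lesssim\|(I-\Pi)v\| . \tag{16}
$$

Define

$$
\rho=\|\Pi v\|+\frac{\sqrt2\Lambda}{\alpha}\|(I-\Pi)v\|\ \le\ \Big(1+\frac{2\Lambda^2}{\alpha^2}\Big)^{1/2}\|v\| . \tag{17}
$$

By (13),

$$
r=(m-SO'\bar\zeta)+SO'\Pi v+(S\Pi-I)Rz .
$$

Hence (14) and (16) give $\|r\|\lesssim\rho$. For small $\varepsilon$, the term $c_0\varepsilon\|r\|$ can be moved to the left. After enlarging the constants,

$$
\Theta\le c_0(\|v\|+\|d\|)+c_1\iota . \tag{18}
$$

From (5), (15) and (16),

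$$
\|\Pi z\|_P\lesssim\gamma_c\rho,\qquad\|\xi\|_P\lesssim\mu\alpha\sqrt{2D}\,(\|r\|+\rho)\lesssim2\mu\alpha\sqrt{2D}\,\rho .
$$

In the decomposition $e=\Pi z+\xi+(I-\Pi)z$, the first two terms are orthogonal for the weight $P$. Therefore, by (17),

$$
\|e\|_P\lesssim\Gamma(\alpha)\|v\|,\qquad\Gamma(\alpha)^2=\big(\gamma_c^2+8D\mu^2\alpha^2\big)\Big(1+\frac{2\Lambda^2}{\alpha^2}\Big).
$$

Expanding the product shows that

$$
\inf_{\alpha>0}\Gamma(\alpha)=\gamma_c+4\Lambda\mu\sqrt D .
$$

Let $\gamma$ exceed this infimum, and fix $\alpha$ with $\Gamma(\alpha)<\gamma$. By (18), a sufficiently small $\varepsilon$ gives

$$
\|e\|_P\le\gamma_1\big(\|v\|^2+\|d\|^2\big)^{1/2}+c_1\iota
$$

with $\gamma_1<\gamma$. Squaring and using Young's inequality gives (4). The values $\Lambda=3$ and $\Lambda=\sqrt D$ yield (12).

*Convergence.* If $v,d\in L_2[0,\infty)$, then (18) gives $r\in L_2[0,\infty)$. By (6)–(8), the signals $z$, $\hat b-b$ and their derivatives are square integrable. Hence $z\to0$ and $\hat b-b\to0$, and $\hat b-f\in L_2[0,\infty)$. The unweighted form of (15) gives $\xi\in L_2[0,\infty)$. On every frame $\xi$ lies in the same finite-dimensional space, so $\xi\to0$ and $e\to0$. The final assertion is Lemma 1. $\square$

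When a large network has few sensors, Theorem 1 determines the optimum in the relative sense.

**Corollary 1.** Under the assumptions of Theorem 1, let $A$ be constant, let $P=I$, and put $\sigma=\lambda_{\min}(\sum_iC_i'C_i)$. Then

$$
1\le\frac{\gamma_*}{\gamma_c}\le1+12\mu\sqrt{\frac{\sigma D}{N}} .
$$

*Proof:* In (5), take all $g_i$ equal to an eigenvector for $\sigma$. This gives $\gamma_c^2\ge N/\sigma$. Now use (12). $\square$

If $\mu^2\sigma$ stays bounded, the optimum is thus within a constant factor of $\gamma_c$ on every strongly connected graph. It is asymptotically equal to $\gamma_c$ whenever $D/N\to0$.

## IV. Limits of distributed performance

In this section the plant is scalar, with any constant $A$. We take $P=I$ and $W_{ij}=1$, so $\mu=1$ and every node transmits its whole estimate.

### A. Sharpness of the two bounds

For integers $L\ge1$ and $H\ge0$, the network $\mathbf G(L,H)$ has three parts.

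1. A complete binary tree $\mathcal T$ of depth $H$, with $M=2^{H+1}-1$ nodes. Its links point from parents to children. Its nodes have no sensors.
2. A mirror copy $\mathcal M$ of this tree, with links from children to parents. Each node of $\mathcal T$ has a link to its mirror image.
3. A directed path $1\to2\to\cdots\to2L+1$. The root of $\mathcal M$ has a link to node $1$, and node $2L+1$ has a link to the root of $\mathcal T$.

Every node outside $\mathcal T$ has $C_i=1$. All in-degrees and out-degrees are at most three. A common error of $\mathcal T$ is plainly visible from $\mathcal M$, but news of it can return to $\mathcal T$ only through the path.

**Theorem 2.** The network $\mathbf G(L,H)$ is strongly connected, with $2L\le D\le2L+2H+4$ and $\gamma_c\le\sqrt3$. Moreover,

$$
\gamma_*^2\ge\min\{L/2,\,M\},\qquad\gamma_{\rm lin}^2\ge\min\{L^2/4,\,M\}. \tag{19}
$$

In particular, for $H=\lceil2\log_2L\rceil$ and $L\to\infty$,

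$$
\big(\tfrac12-o(1)\big)\sqrt D\le\gamma_*\le\sqrt3+12\sqrt D,\qquad
\big(\tfrac14-o(1)\big)D\le\gamma_{\rm lin}\le\sqrt3+4D, \tag{20}
$$

and $\gamma_{\rm lin}/\gamma_*\ge(\frac1{48}-o(1))\sqrt D$.

*Proof:* Every node of either tree reaches the root of $\mathcal M$ in at most $H+1$ hops. It is reached from the root of $\mathcal T$ in at most $H+1$ hops. The two roots and the path form a cycle of length $2L+3$, and the distance from node $1$ to node $2L+1$ is $2L$. This gives strong connectivity and the bounds on $D$.

If $i\in\mathcal T$ has mirror image $j$, then $g_i^2+g_j^2\le3g_j^2+2(g_i-g_j)^2$. Summing over these pairs and adding the path nodes gives $|g|^2\le3|\mathbf Cg|^2$. Hence $\gamma_c\le\sqrt3$.

Now let a protocol achieve the level $\gamma$, and fix a horizon $T$.

*Response of one node.* Suppose node $i$ has zero initial error and no disturbances, and the errors of its in-neighbors are prescribed as a signal $y$. By Definition 1(ii), its equation has a solution $e_i$, which we call a response to $y$. By Definition 1(i), $|e_i(t)|^2\le c\int_0^t(|e_i|^2+|y|^2)$. Gronwall's inequality gives, with a larger constant,

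$$
|e_i(t)|^2\le c\int_0^t|y|^2,\qquad t\le T. \tag{21}
$$

*Successive laps.* Let $e^0$ be the constant vector equal to $1$ on $\mathcal T$ and $0$ elsewhere. Deleting the links from $\mathcal T$ to $\mathcal M$ leaves an acyclic graph. Given $e^r$, define $e^{r+1}$ node by node, in an order compatible with that graph. Each node responds to the signals of $e^r$ on the deleted links and to those of $e^{r+1}$ on the other links.

Applying (21) in this order gives $|e^{r+1}(t)|^2\le c_2\int_0^t|e^r|^2$, with $c_2$ independent of $r$. Thus $|e^r(t)|^2\le M(c_2t)^r/r!$, and the numbers

$$
E_j=\sum_{r\ge0}\|e_j^r\|^2,\qquad1\le j\le2L,
$$

are finite.

*Spliced trajectories.* For $r\ge0$ and $1\le l\le2L$, define $e^{r,l}$ as follows. The nodes of $\mathcal M$ and the path nodes $1,\dots,l$ follow $e^{r+1}$. All other nodes follow $e^r$. Put the noise

$$
e_l^{r+1}-e_l^r
$$

on the link $l\to l+1$, so that node $l+1$ has the innovation it had in lap $r$.

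For $r\ge1$, every node then has the same innovation as in the lap it follows. So $e^{r,l}$ is a solution of the actual network, with $\iota=0$ and no other disturbance.

For $r=0$, also apply the constant bias $b_i=A$ at the nodes of $\mathcal T$, and the constant noise $-1$ on the link entering the root of $\mathcal T$. The nodes that follow $e^0$ then have zero innovations and keep their errors. So $e^{0,l}$ is also a solution. It has additional noise energy $T$, with $d=0$ and $\iota^2=(1+A^2)M$.

*Arbitrary protocols.* Apply (4) to $e^{r,l}$ and sum over $r$. Each path node $j\le2L$ contributes $E_j$ on the left, because $e_j^0=0$. The tree $\mathcal T$ contributes $MT$ at $r=0$. Since $\sum_r\|e_l^{r+1}-e_l^r\|^2\le4E_l$, we obtain

$$
MT+\sum_{j=1}^{2L}E_j\le\gamma^2(T+4E_l)+\beta(1+A^2)M. \tag{22}
$$

Choose $l$ to minimize $E_l$. If $\gamma^2\le L/2$, the term $4\gamma^2E_l$ does not exceed the sum on the left. Hence

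$$
MT\le\gamma^2T+\beta(1+A^2)M. \tag{23}
$$

This holds for every $T$, so $\gamma^2\ge M$. The first bound in (19) follows.

*Linear protocols.* Now an average of solutions is again a solution, so the splice can be spread over many links. Of the two sets $\{1,\dots,L\}$ and $\{L+1,\dots,2L\}$, let $J$ be one with the smaller sum of the $E_j$, and let $J^c$ be the other. Consider

$$
\bar e^{\,r}=\frac1L\sum_{l\in J}e^{r,l}.
$$

This solution has noise $(e_l^{r+1}-e_l^r)/L$ on each link $l\to l+1$ with $l\in J$. For $r=0$, it has the same initial data, bias and constant noise as before.

The nodes of $J^c$ and of $\mathcal T$ lie on one side of all these splices, so averaging does not change their signals. Summing (4) over $r$ gives

$$
MT+\sum_{j\in J^c}E_j\le\gamma^2\Big(T+\frac4{L^2}\sum_{l\in J}E_l\Big)+\beta(1+A^2)M .
$$

If $\gamma^2\le L^2/4$, this again implies (23), and hence $\gamma^2\ge M$. This proves the second bound in (19).

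For $H=\lceil2\log_2L\rceil$, we have $M\ge L^2$ and $D=2L+O(\log L)$. Thus (19) and Theorem 1 give (20). $\square$

**Remark 2.** The proofs identify the source of the gap. Against linear relays, a disturbance can remove a signal in $L$ equal portions, at $1/L$ of the energy needed to remove it at once. The relays of Lemma 3 restore the signal after each small portion. The constants have not been optimized, and our bounds separate $\gamma_*$ from $\gamma_{\rm lin}$ only when $D$ is a few thousand or more.

### B. Time-invariant observers

The linear protocol of Theorem 1 is time-varying, which lets several messages share one scalar link. This feature cannot be dropped.

**Theorem 3.** For every $M\ge1$ there is a strongly connected network with $N=2M+3$ nodes and $D=4$ such that

$$
\gamma_c\le\sqrt2,\qquad\gamma_{\rm lin}\le16+\sqrt2,\qquad\gamma_{\rm lti}\ge\sqrt{(N-1)/2}.
$$

*Proof:* Node $1$ has $C_1=\sqrt N$, and no other node has a sensor. The other nodes form two groups, each with one head and $M$ members. Node $1$ has links to both heads. Each head has links to its members, and each member has a link to node $1$. The diameter is four.

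Every other node is adjacent to node $1$, so

$$
|g|^2\le(2N-1)g_1^2+2\sum_{i\ne1}(g_i-g_1)^2\le2|\mathbf Cg|^2 .
$$

This and Theorem 1 prove the first two bounds.

Consider an LTI protocol that achieves the level $\gamma$. If all members of group $a\in\{1,2\}$ have error $y_a$, the response of node $1$ is $t_1(s)y_1+t_2(s)y_2$, with rational $t_1,t_2$. Choose real polynomials $\pi_1,\pi_2$ without a common root such that $t_1\pi_1+t_2\pi_2=0$. Let $y=(y_1,y_2)$ have the Laplace transform

$$
\frac{(\pi_1(s),\pi_2(s))}{s(s+1)^\nu},
$$

where $\nu$ exceeds both degrees. In the time domain, $y$ starts at zero, tends to a nonzero limit, and has $\dot y\in L_2$. The response of node $1$ to it is zero.

Apply the attack $b_i=Ay_a$, $\varphi_i=-\dot y_a$ at all $M+1$ nodes of group $a$. Put the noise $-y_a$ on the link entering its head. We obtain a solution in which node $1$ has zero error, and every node of group $a$ has error $y_a$ and zero innovation. The attack has finite energy, so (4) gives

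$$
(M+1)\|y\|^2\le\gamma^2\big(\|y\|^2+c\big),
$$

with $c$ independent of $T$. Letting $T\to\infty$ gives $\gamma^2\ge M+1=(N-1)/2$. $\square$

## V. Illustrative example

We compare Theorem 1 with the design of [1] on $\mathbf G(1,H)$, with $A=0$. Here $N=2M+3$ and $D\le2H+6$. Therefore

$$
\gamma_*\le\sqrt3+12\sqrt{2H+6}=O\big(\sqrt{\log N}\big),\qquad\gamma_{\rm lin}=O(\log N).
$$

To certify a level $\bar\gamma$ on this network, [1, Theorem 2] requires numbers $\bar R_i>0$ and $Z_{ij}>0$ with two properties. Put $U_{ij}=1+Z_{ij}$. First, for all $g\ne0$,

$$
|g|^2<\sum_i\bar R_ig_i^2+\bar\gamma^2\sum_{j\to i}\Big(\frac{Z_{ij}}{U_{ij}^2}g_i^2-\frac2{U_{ij}}g_ig_j\Big). \tag{24}
$$

Second, each Riccati equation

$$
\dot Y_i=1+BB'-\Big(C_i^2+\sum_{j\to i}U_{ij}^{-1}-\bar R_i/\bar\gamma^2\Big)Y_i^2
$$

must have a bounded positive solution. This forces the coefficient in parentheses to be positive.

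Take $g$ in (24) to be the indicator of $\mathcal T$. Each node of $\mathcal T$ has no sensor and one incoming link, so $\bar R_i<\bar\gamma^2/U_{ij}$. A node other than the root then contributes less than $-\bar\gamma^2/U_{ij}^2$ to the right-hand side. The root contributes less than $\bar\gamma^2(2U_{ij}-1)/U_{ij}^2\le\bar\gamma^2$. Hence, for every choice of the weights,

$$
\bar\gamma>\sqrt M=\sqrt{(N-3)/2}.
$$

The final resilient guarantee in [1] is no smaller than $\bar\gamma$. In (24), the $M$ links from $\mathcal T$ to $\mathcal M$ contribute nothing for this $g$, although they are the links that reveal the bias. The observers of Section III return that information to the biased nodes.

## VI. Conclusion

For a time-invariant plant whose estimates can all be biased in every direction, a strongly connected network of innovation-driven observers with trusted memory can match a central processor up to an additive term. The worst-case order of this term is $\mu\sqrt D$. It becomes $\mu D$ for linear observers, and it cannot be bounded through the diameter for finite-dimensional LTI observers. Restricting distributed $H_\infty$ estimation to linear observers can therefore cost an unbounded factor.

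The paper does not determine the optimum of an individual network when $\gamma_c$ is small compared with $\mu\sqrt D$. It also leaves open graphs that are not strongly connected, limits on gain and bandwidth, and attacks on the auxiliary memory.
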